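# An elementary derivation of the asymptotic minimax risk for constrained binomial and multinomial probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorems of Braess and Dette on the asymptotic minimax risk for binomial and multinomial probabilities under quadratic, normalized quadratic and entropy loss. The number $d+1$ of cells and the parameter set are fixed, and the set has nonempty interior. For quadratic loss it must also be the closure of its interior or contain a neighborhood of the center of the simplex. All lower bounds come from one integration by parts against a beta density. The upper bound for the entropy loss, previously taken from a theorem of Braess and Sauer, follows from the monotonicity of a function of one variable. That argument gives an explicit rule with entropy risk at most $d/(2n)$ on the whole simplex, for every $d\ge1$ and every sample size $n\ge24$. For the normalized quadratic and the entropy loss, the relative error in the asymptotic formulas is improved to $O(n^{-1})$.

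AMS subject classification: 62C20

Keywords and phrases: minimax risk, restricted parameter space, multinomial distribution, Kullback–Leibler distance, add-β-rule, van Trees inequality

## 1 Introduction

Let $Y$ count the successes in $n$ independent trials with success probability $\theta$, so that

$$P_\theta(Y=j)=B_{n,j}(\theta):=\binom nj\theta^j(1-\theta)^{n-j},\qquad 0\le j\le n. \tag{1.1}$$

Suppose that $\theta$ is known to lie in an interval $[a,b]$. The question is how far this knowledge lowers the minimax risk. It arises equally for a vector of multinomial probabilities confined to part of the simplex.

Exact answers are available in special situations, such as small samples [Berry (1989)] or short intervals [Marchand and MacGibbon (2000)]. For the unrestricted multinomial problem with quadratic losses see Steinhaus (1957) and Olkin and Sobel (1979). Braess and Dette (2004) answered the question asymptotically for three loss functions. Their lower bounds require a choice of prior and an evaluation of the Bayes risk for each loss, together with estimates of the prior mass outside the parameter set.

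Their upper bound for the entropy loss is quoted from Braess and Sauer (2004). This is the hardest ingredient when the parameter set reaches the boundary. Adding a fixed constant to all counts does not attain the optimal risk [Krichevskiy (1998)], and Braess and Sauer analyze a modified rule by means of sharp estimates for the Bernstein approximation of the entropy function. Their paper remains the reference for the optimal constant [see e.g. Mourtada (2025)], and we know of no shorter published proof.

Our aim is to obtain all five theorems of Braess and Dette, including this upper bound, from two elementary lemmas in one variable. No minimax theorem, information inequality or approximation theorem is assumed.

The first lemma shows that multiplying a conjugate prior by a Lipschitz cutoff leaves the linear rule Bayes up to $O(n^{-2})$. It covers the three losses at once. The technique, integration by parts followed by the Cauchy–Schwarz inequality, is that of van Trees (1968), Borovkov and Sakhanenko (1980) and Gill and Levit (1995), whose inequalities already yield the leading terms for the quadratic losses. The underlying identity for conjugate priors is familiar from Diaconis and Ylvisaker (1979). Komaki (2011) makes a related comparison for the entropy loss, using a sharply truncated Dirichlet prior on sets that exhaust the simplex.

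The second lemma replaces the approximation theory by the sign of a derivative. We take from Braess and Sauer the idea of adding $1/2$ to a count of zero and $1$ to a count of one, and also a shift of the sample size by one. To the larger counts we add $2/3$ instead of their $3/4$. The normalizing constant is linearized as in Paninski (2004). To our knowledge the monotonicity argument and the resulting bound $d/(2n)$ for $n\ge24$ are new.

Section 2 fixes the notation and records the risks of linear rules. The binomial result and the two lemmas are presented in Section 3, with one check of signs left to the appendix. Section 4 proves the multinomial theorem, which contains the binomial one.

## 2 Notation and the risk of linear rules

Let $d\ge1$, and let $X=(X_0,\dots,X_d)$ be multinomial with $n$ trials and parameter $\theta$ in the simplex

$$\Delta:=\Big\{\theta\in[0,1]^{d+1}:\ \sum_{i=0}^d\theta_i=1\Big\}.$$

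An estimator $\delta=(\delta_0,\dots,\delta_d)$ is a function of $X$ with values in $\Delta$. In terms of the nonnegative functions

$$\ell_{qu}(q,t):=(q-t)^2,\qquad \ell_{KL}(q,t):=t\log\frac tq-t+q,$$

the *quadratic*, *normalized quadratic* and *entropy loss* are

$$L_{qu}=\sum_i\ell_{qu}(\delta_i,\theta_i),\qquad L_{sq}=\sum_i\frac{\ell_{qu}(\delta_i,\theta_i)}{\theta_i},\qquad L_{KL}=\sum_i\ell_{KL}(\delta_i,\theta_i)=\sum_i\theta_i\log\frac{\theta_i}{\delta_i}. \tag{2.1}$$

Infinite values are allowed, and $0/0$, $0\log0$ and $0\cdot\infty$ are read as $0$. The risk and the minimax risk on $\Theta\subset\Delta$ are

$$R(\delta,\theta):=E_\theta L(\delta(X),\theta),\qquad \rho(\Theta):=\inf_\delta\sup_{\theta\in\Theta}R(\delta,\theta),$$

with subscripts indicating the loss. Topological terms are understood relative to $\Delta$. By a *ball* we mean a set $U=\{\theta\in\Delta:|\theta-\alpha|\le r\}$, with $\alpha\in\Delta$ and $r>0$, on which all coordinates are positive.

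For $\beta\ge0$ the *add-β-rule* is $\delta^\beta_i:=(X_i+\beta)/(n+(d+1)\beta)$. Its error is

$$Z_i:=\delta_i^\beta-\theta_i=\frac{(X_i-n\theta_i)+\beta\,(1-(d+1)\theta_i)}{n+(d+1)\beta}. \tag{2.2}$$

The first three moments of $X_i-n\theta_i$ are $0$, $n\theta_i(1-\theta_i)$ and $n\theta_i(1-\theta_i)(1-2\theta_i)$. Put $V(\theta):=\sum_i\theta_i(1-\theta_i)$. We need three values of $\beta$. For $\beta=0$,

$$R_{qu}(\delta^0,\theta)=\frac{V(\theta)}n,\qquad R_{sq}(\delta^0,\theta)\le\frac dn. \tag{2.3}$$

For Steinhaus's value $\beta=\sqrt n/(d+1)$,

$$R_{qu}(\delta^\beta,\theta)=\frac{nV(\theta)+n\sum_i\big(\theta_i-\frac1{d+1}\big)^2}{(n+\sqrt n)^2}=\frac d{d+1}\,\frac n{(n+\sqrt n)^2}. \tag{2.4}$$

For $\beta=1$, formula (2.2) gives $EZ_i^2=\theta_i(1-\theta_i)/n+O(n^{-2})$ and $EZ_i^3=O(n^{-2})$. Since $\log(1+x)\le x-x^2/2+x^3/3$ for all $x>-1$, we have for $\theta_i>0$

$$\ell_{KL}(\delta^1_i,\theta_i)=Z_i-\theta_i\log\Big(1+\frac{Z_i}{\theta_i}\Big)\ge\frac{Z_i^2}{2\theta_i}-\frac{Z_i^3}{3\theta_i^2}.$$

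Hence, uniformly on every ball,

$$R_{qu}(\delta^1,\theta)=\frac{V(\theta)}n+O(n^{-2}),\quad R_{sq}(\delta^1,\theta)=\frac dn+O(n^{-2}),\quad R_{KL}(\delta^1,\theta)\ge\frac d{2n}-O(n^{-2}). \tag{2.5}$$

## 3 Minimax risk for constrained binomial probabilities

The model (1.1) is the case $d=1$, with $\theta$ identified with $(1-\theta,\theta)$. Then $L_{sq}$ and $L_{KL}$ are the usual binomial losses, while the usual squared error is $\frac12L_{qu}$.

**Theorem 3.1** *Let $0\le a<b\le1$ be fixed. As $n\to\infty$,*

$$
\begin{aligned}
\tfrac12\rho_{qu}([a,b])&=\frac1n\max_{a\le\theta\le b}\theta(1-\theta)\,(1+o(1)),\\
\rho_{sq}([a,b])&=\frac1n\,(1+O(n^{-1})),\\
\rho_{KL}([a,b])&=\frac1{2n}\,(1+O(n^{-1})).
\end{aligned}
$$

*If $a<1/2<b$, then moreover*

$$\tfrac12\rho_{qu}([a,b])=\frac n{4(n+\sqrt n)^2}\,(1+O(n^{-1})).$$

This contains Theorems 3.1–3.3 of Braess and Dette (2004). It rests on the following two lemmas. They apply to one coordinate at a time, so we combine them in Section 4 for all $d$ simultaneously. The first lemma provides the lower bounds.

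**Lemma 3.2** *Let $T$ have the beta distribution with parameters $A,B>0$ and mean $\mu=A/(A+B)$. Let $\psi:[0,1]\to\mathbb R$ be Lipschitz with constant $K$. Then, for $\ell\in\{\ell_{qu},\ell_{KL}\}$ and all $q\in[0,1]$,*

$$E[\psi(T)^2\ell(q,T)]\ \ge\ E[\psi(T)^2\ell(\mu,T)]-\frac{K^2}{(A+B)^2}.$$

*Proof.* We may assume that $w:=E\psi(T)^2>0$ and that the left side is finite. Put $\nu:=E[\psi(T)^2T]/w$. The difference $\ell(\mu,t)-\ell(q,t)$ is affine in $t$, and so

$$E\big[\psi(T)^2\{\ell(\mu,T)-\ell(q,T)\}\big]=w\{\ell(\mu,\nu)-\ell(q,\nu)\}\le w\,\ell(\mu,\nu)\le\frac{w(\nu-\mu)^2}\mu. \tag{3.1}$$

The last step uses $\mu\le1$ for $\ell_{qu}$, and $\log x\le x-1$ for $\ell_{KL}$.

The beta density $p$ satisfies $\big(t(1-t)p(t)\big)'=(A+B)(\mu-t)p(t)$, and $t(1-t)p(t)$ vanishes at $0$ and $1$. Integration by parts gives

$$(A+B)\,w\,(\nu-\mu)=E\big[2T(1-T)\psi(T)\psi'(T)\big].$$

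By the Cauchy–Schwarz inequality and $4t^2(1-t)^2\le t$, the square of the right side is at most $wK^2\mu$. Therefore (3.1) is at most $K^2/(A+B)^2$. □

The second lemma provides the upper bound for the entropy loss. Set $N:=n+1$ and

$$a_j:=j+\tfrac12+\gamma_j,\qquad\text{where}\quad\gamma_0=0,\quad\gamma_1=\tfrac12,\quad\gamma_j=\tfrac16\ \ (j\ge2). \tag{3.2}$$

**Lemma 3.3** *If $Y$ is binomial with parameters $n\ge24$ and $t\in[0,1]$, then*

$$E\Big[t\log\frac{Nt}{a_Y}+\frac{\gamma_Y}N\Big]\le\frac t{2n}. \tag{3.3}$$

*Proof.* Both sides vanish at $t=0$, so let $t>0$. Let $Y'$ be the number of successes after one further trial. We compute $E\gamma_{Y'}$ in two ways: by conditioning on that trial, and from $\gamma_0=0$ and $B_{N,j+1}(t)=\frac{Nt}{j+1}B_{n,j}(t)$. The result is

$$E\gamma_Y+t\,E[\gamma_{Y+1}-\gamma_Y]=Nt\,E\frac{\gamma_{Y+1}}{Y+1}.$$

Thus the left side of (3.3) equals $tF(t)$, where

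$$F(t):=\log(Nt)-\sum_{j=0}^ng_jB_{n,j}(t),\qquad g_j:=\log a_j-\frac{\gamma_{j+1}}{j+1}+\frac{\gamma_{j+1}-\gamma_j}N. \tag{3.4}$$

The sum in (3.4) has derivative $n\sum_{j=1}^n(g_j-g_{j-1})B_{n-1,j-1}(t)$, and $ntB_{n-1,j-1}(t)=jB_{n,j}(t)$. Hence

$$tF'(t)=\sum_{j=0}^nc_jB_{n,j}(t),\qquad c_0:=1,\quad c_j:=1-j(g_j-g_{j-1}). \tag{3.5}$$

A direct check (Lemma A.1) shows that $c_j>0$ for $j\ge2$ and $nc_1^2\le2(n-1)c_2$. For $t<1$ and $x:=t/(1-t)$, the first three terms of (3.5) add up to

$$(1-t)^n\Big\{1+nc_1x+\binom n2c_2x^2\Big\}.$$

This is nonnegative because the discriminant is at most zero. The remaining terms are nonnegative as well. So $F$ is nondecreasing, and

$$F(t)\le F(1)=\log\frac{n+1}{n+2/3}+\frac1{6(n+1)}\le\frac1{3n}+\frac1{6n}=\frac1{2n}.\qquad\square$$

**Remark 3.4** Braess and Dette prove the relative errors $O(n^{-1/2})$ for the normalized quadratic loss and $o(1)$ for the entropy loss. Their Remark 3.7 announces, without proof, the error $O(n^{-1})$ for the entropy loss when $0<a<b<1$. Theorem 3.1 confirms this and allows $a=0$ and $b=1$.

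## 4 Minimax risk for constrained multinomial probabilities

The next result contains Theorems 4.1 and 4.2 of Braess and Dette (2004). For $d=1$ it gives Theorem 3.1. With $a_j$ as in (3.2), define the rule

$$\delta_i^*:=\frac{a_{X_i}}S,\qquad S:=\sum_{i=0}^da_{X_i}. \tag{4.1}$$

**Theorem 4.1** *Let $d\ge1$ and $\Theta\subset\Delta$ be fixed, and let $n\to\infty$.*

*(a) If $\Theta$ contains a neighborhood of the center $(\frac1{d+1},\dots,\frac1{d+1})$, then*

$$\rho_{qu}(\Theta)=\frac d{d+1}\,\frac n{(n+\sqrt n)^2}\,(1+O(n^{-1})).$$

*(b) If $\Theta$ has nonempty interior, then*

$$\rho_{sq}(\Theta)=\frac dn\,(1+O(n^{-1})),\qquad\rho_{KL}(\Theta)=\frac d{2n}\,(1+O(n^{-1})).$$

*(c) If $\Theta$ is nonempty and is the closure of its interior, then*

$$\rho_{qu}(\Theta)=\frac1n\sup_{\theta\in\Theta}\sum_{i=0}^d\theta_i(1-\theta_i)\,(1+o(1)).$$

*In addition, for all $d\ge1$, $n\ge24$ and $\theta\in\Delta$,*

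$$R_{KL}(\delta^*,\theta)\le\frac d{2n}. \tag{4.2}$$

*Proof.* (1) *Upper bounds.* For the two quadratic losses these are (2.3) and (2.4). For the entropy loss note that $S-N=\frac{d-1}2+\sum_i\gamma_{X_i}$. From $\log x\le x-1$ we obtain

$$L_{KL}(\delta^*,\theta)=\sum_i\theta_i\log\frac{N\theta_i}{a_{X_i}}+\log\frac SN\ \le\ \frac{d-1}{2N}+\sum_i\Big[\theta_i\log\frac{N\theta_i}{a_{X_i}}+\frac{\gamma_{X_i}}N\Big].$$

By Lemma 3.3 the last sum has expectation at most $\sum_i\theta_i/(2n)=1/(2n)$. This proves (4.2).

(2) *Comparison with a linear rule.* Let $U\subset\Theta$ be a ball with center $\alpha$ and radius $r$, and put $\psi(\theta):=\max\{r-|\theta-\alpha|,0\}$. For $\beta>0$ let $\pi_\beta$ be the Dirichlet distribution with density proportional to $\prod_i\theta_i^{\beta-1}$. We claim that, for each of the three losses,

$$\rho(\Theta)\ \ge\ \inf_{\theta\in U}R(\delta^\beta,\theta)-\frac C{n^2\int\psi^2d\pi_\beta}, \tag{4.3}$$

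where $C$ depends only on $d$ and $U$.

By (2.1) we can write

$$\psi(\theta)^2L(\delta,\theta)=\sum_i\psi_i(\theta)^2\,\ell(\delta_i,\theta_i)$$

with $\ell\in\{\ell_{qu},\ell_{KL}\}$. Here $\psi_i=\psi/\sqrt{\theta_i}$ for the normalized loss, and $\psi_i=\psi$ otherwise. The coordinates are bounded away from zero on the support of $\psi$, so the $\psi_i$ have a common Lipschitz constant $K$ on $\Delta$.

Give $\theta$ the prior $\pi_\beta$ and fix $i$. Write $\theta=Te_i+(1-T)\eta$, where $T=\theta_i$, $e_i$ is the $i$-th vertex of $\Delta$, and $\eta$ lies in the opposite face. The Jacobian is proportional to $(1-T)^{d-1}$. Hence the posterior density of $(T,\eta)$ is proportional to

$$T^{X_i+\beta-1}(1-T)^{n-X_i+d\beta-1}\prod_{j\ne i}\eta_j^{X_j+\beta-1}.$$

Given $X$ and $\eta$, the variable $T$ therefore has a beta distribution with $A+B=n+(d+1)\beta\ge n$ and mean $\delta_i^\beta(X)$. As a function of $T$, the weight $\psi_i$ has Lipschitz constant $K|e_i-\eta|\le\sqrt2K$.

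For an arbitrary estimator $\delta$, apply Lemma 3.2 conditionally with $q=\delta_i(X)$, take expectations, and sum over $i$. This yields

$$\int\psi^2R(\delta,\cdot)\,d\pi_\beta\ \ge\ \int\psi^2R(\delta^\beta,\cdot)\,d\pi_\beta-\frac{2(d+1)K^2}{n^2}.$$

Since $\psi$ vanishes outside $U$, division by $\int\psi^2d\pi_\beta$ proves (4.3).

(3) *Lower bounds.* For (a), let $\alpha$ be the center of $\Delta$ and $\beta=\sqrt n/(d+1)$. Under $\pi_\beta$ each coordinate has mean $1/(d+1)$ and variance at most $n^{-1/2}$. Therefore $\int\psi^2d\pi_\beta\to r^2>0$, and the assertion follows from (4.3) and (2.4).

For (b) and (c) take $\beta=1$, so that $\int\psi^2d\pi_\beta$ is a positive constant. Then (b) follows from (4.3) and (2.5), applied to any ball $U\subset\Theta$.

In case (c) let $\varepsilon>0$. The interior points of $\Theta$ at which $V>\sup_\Theta V-\varepsilon$ form a nonempty open set, and we choose $U$ inside it. By (4.3) and (2.5),

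$$\liminf_{n\to\infty}n\rho_{qu}(\Theta)\ge\sup_\Theta V-\varepsilon.$$

Since $\varepsilon$ is arbitrary and $\sup_\Theta V>0$, part (c) follows. □

**Remark 4.2** The case $\Theta=\Delta$ of (b) recovers the asymptotic minimax risk found by Braess and Sauer (2004). The bound (4.2) may be compared with the maximal risk $\log(1+d/(n+1))$ of the add-one rule [Braess, Forster, Sauer and Simon (2002)], which is about twice as large when $d$ is small relative to $n$.

## A Appendix: The signs of the coefficients

**Lemma A.1** *For $n\ge24$ the coefficients in (3.5) satisfy $c_j>0$ for $2\le j\le n$, and $nc_1^2\le2(n-1)c_2$.*

*Proof.* By (3.2) and (3.4),

$$g_0=-\log2-\frac12+\frac1{2N},\qquad g_1=\log2-\frac1{12}-\frac1{3N},\qquad g_j=\log\Big(j+\frac23\Big)-\frac1{6(j+1)}\quad(j\ge2).$$

For $j\ge3$ it follows that $c_j=j\,h(j)$, where

$$h(x):=\frac5{6x}+\frac1{6(x+1)}-\log\frac{3x+2}{3x-1},\qquad h'(x)=-\frac{9x^2-5x-10}{6x^2(x+1)^2(3x+2)(3x-1)}.$$

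On $[3,\infty)$ the function $h$ decreases strictly to $0$, so it is positive.

For the other two coefficients we use $1<\log4=1.386\ldots<\frac{17}{12}$ and $\log\frac43=0.287\ldots<\frac7{24}$. These give

$$0>c_1=\frac7{12}-\log4+\frac5{6N}>-\frac{5n}{6N},\qquad c_2=\frac{17}{18}-2\log\frac43-\frac2{3N}>\frac{13n-11}{36N}>0.$$

It therefore suffices that $25n^3\le2(n^2-1)(13n-11)$, which is equivalent to $n^2(n-22)\ge26n-22$. This holds for $n\ge24$, where the left side is at least $48n$. □

## References

C. Berry (1989). Bayes minimax estimation of a Bernoulli p in a restricted parameter space. Comm. Statist. Theory Methods 18, 4607–4616.

A.A. Borovkov and A.I. Sakhanenko (1980). On estimates for the average quadratic risk (in Russian). Probab. Math. Statist. 1, 185–195.

D. Braess and H. Dette (2004). The asymptotic minimax risk for the estimation of constrained binomial and multinomial probabilities. Sankhyā 66, 707–732. Theorem and remark numbers refer to the version of July 7, 2004.

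D. Braess, J. Forster, T. Sauer and H.U. Simon (2002). How to achieve minimax expected Kullback–Leibler distance from an unknown finite distribution. In: Algorithmic Learning Theory (ALT 2002), Springer, 380–394.

D. Braess and T. Sauer (2004). Bernstein polynomials and learning theory. J. Approx. Theory 128, 187–206.

P. Diaconis and D. Ylvisaker (1979). Conjugate priors for exponential families. Ann. Statist. 7, 269–281.

R.D. Gill and B.Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 59–79.

F. Komaki (2011). Asymptotically minimax Bayesian predictive densities for multinomial models. arXiv:1112.0818.

R.E. Krichevskiy (1998). Laplace's law of succession and universal encoding. IEEE Trans. Inform. Theory 44, 296–303.

E. Marchand and B. MacGibbon (2000). Minimax estimation of a constrained binomial proportion. Statistics and Decisions 18, 129–167.

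J. Mourtada (2025). Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv:2504.21787.

I. Olkin and M. Sobel (1979). Admissible and minimax estimation for the multinomial distribution and for k independent binomial distributions. Ann. Statist. 7, 284–290.

L. Paninski (2004). Variational minimax estimation of discrete distributions under KL loss. In: Advances in Neural Information Processing Systems 17.

H. Steinhaus (1957). The problem of estimation. Ann. Math. Statist. 28, 633–648.

H.L. van Trees (1968). Detection, Estimation, and Modulation Theory, Part I. Wiley, New York.
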